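# Minimal and maximal allocations in linear recurrent networks: an exact criterion from Schubert calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some weights of a network can learn, their positions determine what the network can express. Schlisselberg and Darshan measured this by the probability that a student matches a random teacher, and gave row and column tests for this probability to be 0 or 1 in a linear recurrent network. We replace these tests by a single integer, the *allocation number*. In networks of sufficient width, an arbitrary allocation of recurrent weights has match probability 0 exactly when this number vanishes. For allocations shaped like Young diagrams it is a Littlewood–Richardson coefficient, and when the samples determine the teacher's function it is the exact number of complex solutions. This yields large new families with match probability 1, including families whose equations have many solutions. We also correct the earlier sufficient condition, and disprove the conjecture that distributed allocations always approach match probability 1 as the network grows.

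## 1 Introduction

Learning often changes a small part of a large system. An animal may acquire a skill through a small set of synapses, and a pretrained model is often adapted through a sparse set of parameters. Which placements of the learnable weights are certain to succeed, and which are certain to fail?

Schlisselberg and Darshan [SD] made these questions precise. Their central case is a linear recurrent network (LRNN) with $b$ inputs, $d$ outputs and $T$ steps, with as many learnable recurrent weights as scalar labels. Their Theorem 3.4 says that an allocation fails if it puts more than $Tb$ weights in a row or more than $Td$ in a column. Their Theorem 3.5 says that it succeeds if all its used rows, or all its used columns, meet that bound exactly. Other allocations lead to nonlinear equations and were left undecided. For those, the authors conjectured that using more rows helps, and that the match probability tends to 1 in large networks.

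### 1.1 Our contribution

We associate an integer $N(\mathcal A)\ge0$ with each allocation $\mathcal A$ of $r$ recurrent weights among $n$ neurons.

- **A criterion for failure.** For any number of samples, $N(\mathcal A)=0$ forces match probability 0. The converse holds for all allocations when $n\ge r+T\min(b,d)$, and for several classes with no extra width assumption (Theorem 3.1). Theorem 3.2 and Corollary 3.3 give explicit forms of the criterion.
- **An exact count, and new guarantees of success.** With $Tb$ samples, a Young diagram has exactly $N(\mathcal A)$ complex solutions (Theorem 3.4). We determine the match probability of every Young diagram when $T=2$. For arbitrary $T$ and even $b,d$, we determine it for every Young diagram made of $2\times2$ blocks (Corollary 3.5).
- **A correction.** The sufficient condition of [SD] can fail with fewer than $Tb$ samples (Section 2.1). Its conclusion holds exactly when $N(\mathcal A)>0$.
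- **A counterexample to the conjecture.** An allocation using $r$ rows and $r$ columns can have match probability tending to $2^{-r}$ (Theorem 3.6).

### 1.2 Related work

**Subset learning.** We know of no later work that strengthens the recurrent-weight theorems of [SD]. We use their model, and one step of our proof uses their idea of treating hidden states as unknowns.

**Pole placement.** Brockett and Byrnes [BB] counted feedback laws by compactifying them in a Grassmannian, and obtained real solutions from odd counts. Kim, Rosenthal and Wang [KRW] treated matrices confined to a subspace. We follow this strategy. Their target is a scalar polynomial, which imposes hyperplane conditions. Ours is a truncated matrix series, which imposes a condition of codimension $db$ to order $T$ at one point, with nongeneric coefficients. Our main technical work is to exclude solutions at infinity in this setting.

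**Schubert calculus.** Our compactifications are Liu's diagram varieties [L]; see [GGK] for general matrix spaces. Our tangent-space criterion is an analogue, for truncated series, of Belkale's [Be, Proposition 2.3]. The lower bound for real Schubert problems is due to Fehér and Matszangosz [FM, M]. For $T=1$, deciding whether $N(\mathcal A)>0$ amounts to recognizing the bases of the generic tensor matroid [BDGGL], for which we know no general combinatorial rule.

## 2 Settings and definitions

An LRNN has encoder $B\in\mathbb R^{n\times b}$, recurrent matrix $W\in\mathbb R^{n\times n}$ and decoder $D\in\mathbb R^{d\times n}$. On $m$ samples with step inputs $X_t\in\mathbb R^{b\times m}$, its output is

$$Y=\sum_{t=1}^T DW^{T-t+1}BX_t. \tag{2.1}$$

An *allocation* is a set $\mathcal A\subset[n]\times[n]$ of size $r=dm$. Write $\mathbb C^{\mathcal A}$ for the matrices supported on $\mathcal A$, and $\widehat W$ for the frozen part of $W$.

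**Definition 2.1.** Given the teacher's labels $Y$, a *complex match* is a $\theta\in\mathbb C^{\mathcal A}$ such that $W=\widehat W+\theta$ satisfies (2.1). The *match probability* $MP(\mathcal A)$ is the probability that a real match exists. The allocation is *minimal* if $MP(\mathcal A)=0$ and *maximal* if $MP(\mathcal A)=1$.

**Assumptions.** As in [SD], $m\le Tb$ and $n\ge T\max(b,d)$. We assume that the joint law of $(\widehat W,B,D,X,Y)$ has the same null sets as Lebesgue measure. This holds for independent Gaussian weights, samples and teacher: the teacher's $n\times m$ final state has rank $m$ almost surely, and a Gaussian decoder is applied to it. A property is *generic* if it holds outside a proper algebraic subset. Generic properties hold almost surely.

**Definition 2.2.** An allocation is

- *Young of shape $\lambda$* if, after relabeling the neurons, it equals $\{(i,j):j\le\lambda_i\}$ for a partition $\lambda$;
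- *packed* if each row has $0$ or $Tb$ learnable weights, or each column has $0$ or $Td$;
- *admissible* if it is Young, is packed, or leaves at least $Tb$ rows or at least $Td$ columns unused.

If $n\ge r+T\min(b,d)$, every allocation is admissible.

Let $s_\lambda$ denote a Schur function, $\langle\cdot,\cdot\rangle$ the inner product in which these are orthonormal, and $(b^d)$ the partition with $d$ rows of length $b$. For a pattern $\mathcal S\subset[p]\times[q]$, let $V_{\mathcal S}$ be the closure in $\mathrm{Gr}(q,\mathbb C^q\oplus\mathbb C^p)$ of the graphs of the matrices in $\mathbb C^{\mathcal S}$. Let $\mathcal Q$ be the universal quotient bundle.

**Definition 2.3.** Form $\mathcal A^+$ by adjoining to $\mathcal A$ a full $d\times(Tb-m)$ block in new rows and columns. If $m=Tb$, put $\mathcal A^+=\mathcal A$. Then $|\mathcal A^+|=Tdb$, and the *allocation number* is

$$N(\mathcal A)=\int_{V_{\mathcal A^+}}s_{(b^d)}(\mathcal Q)^T.$$

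For a partition $\lambda$ of $r$, put

$$N(\lambda)=\big\langle s_\lambda\, s_{((Tb-m)^d)},\ (s_{(b^d)})^T\big\rangle .$$

### 2.1 Warm up: A packed allocation that never matches

Take $T=2$, $b=d=3$ and $m=4$, and put six learnable weights in each of two rows. This allocation is packed, so [SD, Theorem 3.5] declares it maximal.

Since $X_1$ is $3\times4$, there is a vector $c\ne0$ with $X_1c=0$. Since $d=3$, there is a row vector $a\ne0$ such that $aD$ vanishes at the two learning neurons. Then (2.1) gives

$$aYc=aDWBX_2c=aD\widehat WBX_2c.$$

No learnable weight appears in this equation, and it fails almost surely. The allocation is minimal. Bounds on single rows and columns do not detect this obstruction.

## 3 Linear RNN model

All proofs are in the appendix.

### 3.1 Minimal allocations

**Theorem 3.1.** *Let $\mathcal A$ be any allocation.*

1. *Almost surely there are at most $N(\mathcal A)$ complex matches. In particular, if $N(\mathcal A)=0$ then $\mathcal A$ is minimal.*
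2. *If $\mathcal A$ is admissible and $N(\mathcal A)>0$, then $\mathcal A$ is not minimal. If in addition $N(\mathcal A)=1$ or $\mathcal A$ is packed, then it is maximal.*

The next theorem evaluates the criterion. It also shows that, for given row counts, sliding all weights to the left is the worst case for minimality.

**Theorem 3.2.** *If $\mathcal A$ is obtained from the diagram of $\lambda$ by permuting rows and columns independently, then $N(\mathcal A)=N(\lambda)$. If $\mathcal A$ merely has the same row counts as $\lambda$, or the same column counts, then $N(\lambda)>0$ implies $N(\mathcal A)>0$.*

**Corollary 3.3.** *If a row has more than $Tb$ learnable weights, or a column has more than $Td$, then $N(\mathcal A)=0$. When $b=1$ or $d=1$, the converse holds.*

Thus the test of [SD] finds every admissible minimal allocation in networks with one input or one output. Section 2.1 shows that it is incomplete in general.

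### 3.2 Maximal allocations

We now take $m=Tb$, so that a match reproduces the teacher's entire function. In this case $N(\lambda)$ is the coefficient of $s_\lambda$ in $(s_{(b^d)})^T$. The *double* of a partition $\mu$ is $(2\mu_1,2\mu_1,2\mu_2,2\mu_2,\dots)$.

**Theorem 3.4.** *Let $m=Tb$, and let $\mathcal A$ be Young of shape $\lambda$. Almost surely:*

1. *There are exactly $N(\lambda)$ complex matches. If this number is odd, at least one is real.*
2. *If $b,d$ are even and $\lambda$ is the double of $\mu$, the number of real matches is at least $\big\langle s_\mu,(s_{((b/2)^{d/2})})^T\big\rangle$.*

In two families this leaves no intermediate match probabilities.

**Corollary 3.5.** *In the setting of Theorem 3.4:*

1. *Let $T=2$. If $\lambda$ has at most $2d$ rows and $\lambda_i+\lambda_{2d+1-i}=2b$ for $1\le i\le d$, then $\mathcal A$ is maximal. Otherwise it is minimal.*
2. *Let $b,d$ be even and let $\lambda$ be a double. If $N(\lambda)>0$, then $\mathcal A$ is maximal. Otherwise it is minimal.*

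For $T=2$ there are therefore $\binom{b+d}{d}$ maximal shapes, of which two are packed. When $b=d=2$, the shapes $(4,3,1)$, $(4,2,2)$, $(3,3,1,1)$ and $(3,2,2,1)$ are maximal, whereas $(4,2,1,1)$ and $(3,3,2)$ are minimal. The earlier tests decide none of these six.

For $b=d=2$ and arbitrary $T$, the double of *every* partition $\mu$ of $T$ is maximal. It has at least as many real matches as there are standard tableaux of shape $\mu$.

### 3.3 Distributing the weights

The diagonal uses as many rows and columns as possible. Its behavior can depend on the parity of $T$.

**Theorem 3.6.** *Fix $T,b,d$ and $m\le b$, and let $\mathcal A=\{(i,i):i\le r\}$, where $n\ge r$. Let all weights be independent centered Gaussians, of variance $1/n$ in $W,D$ and $1/b$ in $B$, for both student and teacher. Let $X$ be standard Gaussian and independent of the weights. If $T$ is odd, $\mathcal A$ is maximal. If $T$ is even,*

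$$\lim_{n\to\infty}MP(\mathcal A)=2^{-r}.$$

For example, take $T=2$, $b=m=1$ and $d$ even. Putting two weights in each of $d/2$ rows is maximal, by Theorem 3.1 and Corollary 3.3. Spreading the same weights along the diagonal gives limiting probability $2^{-d}$.

## 4 Discussion

The allocation number detects obstructions that involve many rows at once. It also shows that certain success does not require the equations to reduce to linear ones. Spreading weights removes algebraic obstructions in the sense of Theorem 3.2, but it can make the solutions nonreal.

Several questions remain. For non-admissible allocations, which require $n<r+T\min(b,d)$, we prove only one direction of the criterion. The exact count concerns Young allocations with $m=Tb$, and we do not classify all maximal allocations. Theorem 3.6 keeps $T$ fixed, so it does not decide the limit along $T=n/2$ simulated in [SD].

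# Appendix

## A Preliminaries: Schubert calculus

Dimensions are over $\mathbb C$. We use the following known results.

**(A1) Classes [F].** For a Young diagram $\lambda$, $V_\lambda$ is the Schubert variety indexed by the complement of $\lambda$ in the $p\times q$ rectangle, and $\int_{V_\lambda}s_\nu(\mathcal Q)=\delta_{\lambda\nu}$. If $\dim L=p+b-d$, the Schubert variety $\{\Lambda:\dim(\Lambda\cap L)\ge b\}$ has class $s_{(b^d)}(\mathcal Q)$. Also,
$$s_\nu(\mathcal Q_1\oplus\mathcal Q_2)=\sum_{\alpha,\beta}\langle s_\alpha s_\beta,s_\nu\rangle\, s_\alpha(\mathcal Q_1)s_\beta(\mathcal Q_2).$$

**(A2) Transversality [K].** In a homogeneous space of a connected complex algebraic group, generic translates of locally closed subvarieties meet in the expected dimension or not at all. If that dimension is zero, the intersection is reduced.

**(A3) Real solutions ([FM]; [M, Proposition 7.1]).** Consider a zero-dimensional Schubert problem in $\mathrm{Gr}(k,\mathbb C^l)$. The problem in $\mathrm{Gr}(2k,\mathbb R^{2l})$ with doubled diagrams and generic real flags has at least as many real solutions as the original has complex ones.

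**(A4) Saturation [KT, Be].** If $s_{2\nu}$ occurs in $s_{2\alpha_1}\cdots s_{2\alpha_T}$, then $s_\nu$ occurs in $s_{\alpha_1}\cdots s_{\alpha_T}$. Here $2\nu$ has parts $2\nu_i$.

**(A5) Products [F, St].** The square $(s_{(b^d)})^2$ is the sum, with multiplicity one, of the $s_\lambda$ with at most $2d$ rows and $\lambda_i+\lambda_{2d+1-i}=2b$ for $i\le d$. Every partition of $Tb$ with at most $T$ rows occurs in $(s_{(b)})^T$. Transposing all diagrams preserves multiplicities.

## B A feedback equation

Let $R=\mathbb C[z]/(z^T)$. For a finite-dimensional $R$-module $E$, put $\kappa_t=\dim(\ker z^t/\ker z^{t-1})$ for $1\le t\le T$. The Jordan form gives $\dim\mathrm{Aut}_R(E)=\sum\kappa_t^2$. Taking the coefficient of $z^{T-1}$ identifies $\mathrm{Hom}_R(E,R)$ with the linear dual of $E$. In particular, vanishing on a submodule $E\subset R^l$ imposes exactly $\dim E$ linear conditions on a row vector over $R$.

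Fix a pattern $\mathcal S\subset[p]\times[q]$ of size $Tdb$, with $p\ge d$ and $q\ge b$, and let $N=\int_{V_{\mathcal S}}s_{(b^d)}(\mathcal Q)^T$. A *datum* consists of a monic polynomial $f$ of degree $T$ and matrices $G,u,v,y$ over $R_f=\mathbb C[z]/(f)$, of sizes $q\times p$, $d\times p$, $q\times b$ and $d\times b$. Entries are represented by polynomials of degree below $T$. Define

$$K(\Lambda)=\{(w,x,a)\in(\Lambda\otimes R_f)\oplus R_f^b:\ w=Gx+va,\ ux=ya\}.$$

A *solution* is a $\Lambda\in V_{\mathcal S}$ with $\dim K(\Lambda)\ge Tb$. This condition is closed jointly in $\Lambda$ and the datum. If $\Lambda$ is the graph of $\theta$ and $I-G\theta$ is invertible, it says that

$$u\theta(I-G\theta)^{-1}v=y. \tag{B.1}$$

Call a solution *regular* if it has this form and the derivative

$$\mathbb C^{\mathcal S}\ni\delta\longmapsto u(I-\theta G)^{-1}\,\delta\,(I-G\theta)^{-1}v \tag{B.2}$$

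is bijective.

**Lemma B.1.** *A datum with $f=z^T$ has at most $N$ regular solutions. If all its solutions are regular, it has exactly $N$. If it is also real, its number of real solutions equals the number of real points of*

$$\{\Lambda\in V_{\mathcal S}:\dim(\Lambda\cap L_t)\ge b,\ 1\le t\le T\} \tag{B.3}$$

*for some generic real subspaces $L_t$ of dimension $p+b-d$.*

**Proof.** Perturb $f$ to have distinct real roots $z_t$, and perturb the matrices generically, keeping them real in the real case. The Chinese remainder theorem gives $K(\Lambda)\cong\bigoplus_t(\Lambda\cap L_t)$, where

$$L_t=\{(G(z_t)x+v(z_t)a,\ x):u(z_t)x=y(z_t)a\}.$$

These subspaces are jointly generic. Indeed, the values at different roots are independent parameters. A generic $(p+b-d)$-plane lies in a $(p+b)$-plane that surjects onto $\mathbb C^p$, so it has the displayed form. By (A1) and (A2), the set (B.3) has exactly $N$ points, all of which solve the perturbed datum.

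By the implicit function theorem, each regular solution has exactly one nearby solution after a small perturbation. That solution satisfies (B.1), so it lies in (B.3). This proves the upper bound. If all original solutions are regular, compactness of $V_{\mathcal S}$ shows that no other solutions appear. In the real case, local uniqueness and complex conjugation show that a perturbed solution is real exactly when the original one is. ∎

**Lemma B.2.** *We have $N>0$ if and only if $\delta\mapsto u\delta v$ is a bijection $\mathbb C^{\mathcal S}\to R^{d\times b}$ for some $u,v$ over $R$.*

**Proof.** Given such $u,v$, take $G=0$ and $y=0$. Then $\theta=0$ is regular, so $N>0$. For the converse, by Lemma B.1 and (B.2), it suffices to show that a generic datum with $f=z^T$ has only regular solutions.

Fix $\Lambda$, with basis matrix $\binom{E_0}{E_1}$, and let $\rho=\operatorname{rank}E_1$. Then $K(\Lambda)$ is the kernel of

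$$\begin{pmatrix}E_0-GE_1&-v\\ uE_1&-y\end{pmatrix}.$$

In suitable bases, the $q-\rho$ columns belonging to $\ker E_1$ are unit vectors. Delete them and their pivot rows. The remaining $(\rho+d)\times(\rho+b)$ matrix $M$ has an isomorphic kernel, and the map from data to $M$ is an affine surjection.

Stratify the matrices $M$ by the Jordan type $\kappa$ of their kernel. The kernel has at most $(\rho+b)\sum\kappa_t-\sum\kappa_t^2$ parameters, and it imposes $(\rho+d)\sum\kappa_t$ conditions on $M$. With $j_t=\kappa_t-b$, the stratum therefore has codimension at least

$$\sum_t\kappa_t(\kappa_t+d-b)=Tdb+(b+d)\sum_tj_t+\sum_tj_t^2.$$

For a solution $\sum j_t\ge0$, so this is at least $Tdb$, with equality only if all $\kappa_t=b$. In that case $\operatorname{rank}M(0)=\rho$. Each component of this stratum is invariant under constant invertible row and column operations, since these form a connected group. Hence singularity of the upper left $\rho\times\rho$ block of $M(0)$ is a proper condition on each component.

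Now $V_{\mathcal S}$ has dimension $Tdb$, and its non-graphs have smaller dimension. So for a generic datum, every solution is a graph with $I-G(0)\theta$ invertible. Sard's theorem, applied to $y$, makes all of them regular. ∎

## C Linear RNN

For $H=\sum H_kz^k\in R^{d\times b}$, write $H\cdot X=\sum_kH_kX_{T-k}$. Then (2.1) reads $H_W\cdot X=Y$, where $H_W=DW(I-zW)^{-1}B$. With $\Phi=(I-z\widehat W)^{-1}$, the resolvent identity gives

$$H_{\widehat W+\theta}=H_{\widehat W}+D\Phi\,\theta\,(I-z\Phi\theta)^{-1}\Phi B. \tag{C.1}$$

For $u\in R^{d\times n}$ and $v\in R^{n\times b}$, define

$$J_{u,v,X}:\mathbb C^{\mathcal A}\to\mathbb C^{d\times m},\qquad \delta\mapsto(u\delta v)\cdot X.$$

The derivative of the output with respect to the learnable weights is $J_{u,v,X}$ for

$$u=D(I-zW)^{-1},\qquad v=(I-zW)^{-1}B. \tag{C.2}$$

By Sard's theorem, almost surely this derivative is bijective at every complex match.

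### C.1 Minimal allocations

**Lemma C.1.** *We have $N(\mathcal A)>0$ if and only if $J_{u,v,X}$ is bijective for some $u,v,X$.*

**Proof.** For $X$ of rank $m$, let the rows of $v'\in R^{(Tb-m)\times b}$ be a $\mathbb C$-basis of $\{h\in R^{1\times b}:h\cdot X=0\}$. Then $J_{u,v,X}$ is bijective exactly when $(\delta,\delta')\mapsto u\delta v+\delta'v'$ is bijective on $\mathbb C^{\mathcal A^+}$. Lemma B.2 gives one direction.

Conversely, if $N(\mathcal A)>0$, that lemma gives a bijection $(\delta,\delta')\mapsto u\delta v+u'\delta'v'$. Perturb $u'\in R^{d\times d}$ to be invertible, and multiply on the left by its inverse. The rows of $v'$ are independent over $\mathbb C$, so they arise from some $X$ as above. ∎

**Lemma C.2.** *If $\mathcal A$ is admissible and $N(\mathcal A)>0$, then $J_{u,v,X}$ is bijective for some $X$ and some $u,v$ of the form (C.2).*

**Proof.** Stack the coefficients $u_k$ into a $Td\times n$ matrix $O$, and put $C=(v_0,\dots,v_{T-1})$, of size $n\times Tb$. By Lemma C.1, $\det J$ is a nonzero polynomial in $(O,C,X)$.

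For a generic network both $O$ and $C$ have full rank, since a shift register achieves either rank. A change of hidden basis replaces $(O,C)$ by $(Og,g^{-1}C)$. Hence each of the two matrices, separately, is generic.

*Young allocations.* The pairs $(Og_1,g_0^{-1}C)$, with $g_0,g_1\in GL_n$, exhaust all pairs of full rank. Gaussian elimination applied to $g_1^{-1}g_0$ writes a generic pair as

$$(g_0,g_1)=(gg_-,\,gg_+), \tag{C.3}$$

with $g_-$ lower triangular and $g_+$ upper triangular. The map $\delta\mapsto g_+\delta g_-^{-1}$ preserves $\mathbb C^{\mathcal A}$. So $\det J\ne0$ at some $(Og,g^{-1}C,X)$.

*Packed allocations.* Suppose the rows are packed. The image of $\delta\mapsto u\delta v$ lies in $\sum_i(ue_i)R^{1\times b}$, where $i$ runs over the used rows. Equality holds when all maximal minors of $C$ are nonzero. Bijectivity then depends only on $(O,X)$, which is generic. Packed columns are symmetric.

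*Unused rows.* Suppose at least $Tb$ rows are unused. Fix generic $(C,X)$, and consider the linear space

$$\mathcal L=\{O:\ u_kv_{l+1}=u_{k+1}v_l,\ 0\le k,l\le T-2\}.$$

It contains an element of full rank, because $C$ comes from a generic network. Every full-rank $O\in\mathcal L$ comes, together with $C$, from a network. To see this, put $D=u_0$ and $B=v_0$. Define $W$ on the columns of $v_0,\dots,v_{T-2}$ by $Wv_l=v_{l+1}$. On their span, $u_kW=u_{k+1}$ holds for $k\le T-2$. Extend $W$ to a complement so that these equations persist, which is possible because $O$ is surjective.

The space $\mathcal L$ contains every $O$ with $OC=0$. The rows of $C$ indexed by the unused rows of $W$ have rank $Tb$. Hence the columns of $O\in\mathcal L$ indexed by the used rows can be prescribed freely. Since $J$ depends on $O$ only through these columns, $\det J\neq0$ for generic $O\in\mathcal L$. Unused columns are symmetric. ∎

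**Proof of Theorem 3.1.** Choose $H$ with $H\cdot X=Y$, and choose $v'$ as in Lemma C.1. Matches correspond bijectively to solutions of $H_{\widehat W+\theta}+\theta'v'=H$. By (C.1), this is (B.1) for $\mathcal A^+$, with

$$G=\operatorname{diag}(z\Phi,0),\quad u=(D\Phi,\ I_d),\quad v=\binom{\Phi B}{v'},\quad y=H-H_{\widehat W}.$$

The extra blocks are omitted if $m=Tb$. Almost surely every match gives a regular solution, so Lemma B.1 proves part 1.

For part 2, Lemma C.2 shows that the polynomial map $(W,B,D,X)\mapsto(\widehat W,B,D,X,Y)$ has a Jacobian determinant that is not identically zero. Its real image contains an open set, so $MP(\mathcal A)>0$. Its complex image contains a dense Zariski open set, so a complex match exists almost surely. A unique complex match is real, which settles the case $N(\mathcal A)=1$.

For packed rows, follow [SD] in treating $F=(WB,\dots,W^TB)$ as an unknown. Then $C=(B,\dots,W^{T-1}B)$ is an affine function of $F$. The matching equations are $WC=F$ together with equations linear in $F$. These linear equations and the frozen rows of $WC=F$ define an affine space of matrices $F$.

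Each used row selects a maximal minor of $C$. Where these minors are nonzero, $F$ determines exactly one match. They are nonzero at every match with bijective derivative. So almost surely the matches correspond to a finite, nonempty, Zariski open subset of an affine space. This is a single point, and the match is real. For packed columns, use the unknowns $DW,\dots,DW^T$. ∎

**Proof of Theorem 3.2.** Permuting rows and columns does not change the class of a diagram variety. For the diagram of $\lambda$, the variety $V_{\mathcal A^+}$ is the product $V_\lambda\times V_{((Tb-m)^d)}$, embedded by direct sum. Now (A1) gives $N(\mathcal A)=N(\lambda)$.

Suppose $N(\lambda)>0$, and order the rows so that row $i$ of $\mathcal A$ has $\lambda_i$ weights. By Lemma C.1, choose $u,v,X$ making $J$ bijective for $\lambda$. Denote the rows of $v$ by $v^{(k)}$, and replace row $j$ by $\sum_k(\varepsilon j)^{k-1}v^{(k)}$. The successive divided differences of any $c$ of the new rows tend to $v^{(1)},\dots,v^{(c)}$ as $\varepsilon\to0$. After a change of basis within each row of $\mathcal A$, the matrix of $J$ for $\mathcal A$ therefore tends to that for $\lambda$. It is invertible for small $\varepsilon\ne0$, and Lemma C.1 applies. For column counts, exchange the roles of $u$ and $v$. ∎

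**Proof of Corollary 3.3.** More than $Tb$ rows of $v$, or more than $Td$ columns of $u$, are dependent over $\mathbb C$. Lemma C.1 gives the first claim.

Let $d=1$, and suppose each column has at most $T$ weights. The partition $\lambda$ with these column counts has at most $T$ rows. Lengthening its first row by $Tb-m$ gives a term of $s_\lambda s_{(Tb-m)}$, which occurs in $(s_{(b)})^T$ by (A5). Thus $N(\lambda)>0$, and Theorem 3.2 applies.

For $b=1$, take $\lambda$ with the row counts of $\mathcal A$, and insert $d$ rows of length $T-m$. This gives a term of $s_\lambda s_{((T-m)^d)}$ with at most $T$ columns. Apply the transposed form of (A5). ∎

### C.2 Maximal allocations

Let $m=Tb$ and $\mathbb G=\mathrm{Gr}(n,\mathbb C^n\oplus\mathbb C^n)$. Put $\Lambda_\infty=0\oplus\mathbb C^n$ and

$$\mathbb G_k=\{\Lambda:\dim(\Lambda\cap\Lambda_\infty)=k\}.$$

This stratum has codimension $k^2$, and $\mathbb G_0$ consists of the graphs. We must exclude solutions in $\mathbb G_k$ for $k\ge1$. There the allocation loses at least $k(k+1)/2$ parameters (Lemma C.3), while the equations lose at most $k^2/2$ conditions (Lemma C.5).

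**Lemma C.3.** *For every Young diagram, $\dim(V_\lambda\cap\mathbb G_k)\le|\lambda|-k(k+1)/2$.*

**Proof.** List the columns by length, $c_1\le\dots\le c_n$. Let $E_j\subset\mathbb C^n\oplus\mathbb C^n$ be spanned by the first $j$ listed coordinates of the first summand and the first $c_j$ coordinates of the second. Every $\Lambda\in V_\lambda$ has a complete flag with $\Lambda_j\subset E_j$, since this closed condition holds on the graphs. Given $\Lambda_{j-1}$, choosing $\Lambda_j$ amounts to choosing a line in $E_j/\Lambda_{j-1}$, which has $c_j$ parameters.

Let $\pi$ be the first projection and $i=\dim(\Lambda_{j-1}\cap\Lambda_\infty)$. The intersection with $\Lambda_\infty$ grows at step $j$ exactly when the line maps to zero in $\pi E_j/\pi\Lambda_{j-1}$. This imposes $i+1$ independent linear conditions. Growing $k$ times therefore costs $1+\dots+k$ parameters. ∎

**Lemma C.4.** *Let $Z$ act on $\mathbb C^\tau$ with $Z^T=0$. Consider pairs of subspaces $U\subset Q$ such that $\dim Q/U=\ell$ and $Z$ maps $U$ injectively into $Q$. They form a family of dimension at most $\ell(\tau-\ell)$, and each has $\dim Q\le T\ell$.*

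**Proof.** Write $Q=E\oplus ZU$, where $\dim E=\ell$. Iterating $Q\subset E+ZQ$ gives $Q\subset\sum_{t<T}Z^tE$, which proves the last claim.

Fix $s=\dim U$. Bases of $U$ and $Q$ give injections $\iota,\zeta:\mathbb C^s\to\mathbb C^{s+\ell}$ and $\phi:\mathbb C^{s+\ell}\to\mathbb C^\tau$ with $Z\phi\iota=\phi\zeta$. For fixed $\iota,\zeta$, this equation is linear in $\phi$. If a solution vanishes on a complement of $\operatorname{im}\zeta$, then $\operatorname{im}\phi\subset Z\operatorname{im}\phi$, so $\phi=0$. Thus $\phi$ has at most $\ell\tau$ parameters. Subtracting the choice of bases leaves at most

$$2s(s+\ell)+\ell\tau-s^2-(s+\ell)^2=\ell(\tau-\ell).\qquad ∎$$

For $H\in R^{d\times b}$, let $\Gamma(B,D,H)$ be the set of $\Lambda\in\mathbb G$ for which the module

$$\{(a,x)\in R^b\oplus R^n:\ (Ba+zx,\,x)\in\Lambda\otimes R,\ Dx=Ha\} \tag{C.4}$$

has dimension at least $Tb$.

**Lemma C.5.** *For generic $(B,D,H)$, the set $\Gamma(B,D,H)\cap\mathbb G_k$ has codimension at least $Tdb-k^2/2$ in $\mathbb G_k$.*

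**Proof.** Put $\tau=Tb$. It suffices to show that

$$\mathcal I=\{(\Lambda,B,D,H):\Lambda\in\Gamma(B,D,H)\cap\mathbb G_k\}$$

has codimension at least $d\tau+k^2/2$ in $\mathbb G\times\{(B,D,H)\}$.

*Step 1: Passing to matrices.* Choose a submodule of (C.4) of dimension exactly $\tau$. Identify it with $\mathbb C^\tau$ so that $z$ acts by a Jordan matrix $Z$, of type $\kappa$. There are finitely many choices, so fix $Z$. Let $S:\mathbb C^\tau\to\mathbb C^b$ and $F:\mathbb C^\tau\to\mathbb C^n$ extract the coefficients of $z^{T-1}$ in $a$ and $x$. With $P=BS+FZ$, we have

$$\operatorname{im}(P,F)\subset\Lambda,\qquad DF=\sum_tH_tSZ^t,\qquad \ker S\cap\ker F\cap\ker Z=0. \tag{C.5}$$

The centralizer of $Z$ acts on $(S,F)$ preserving (C.5), and the last condition makes the action free. Since $\sum\kappa_t=Tb$, its dimension is
$$\sum_t\kappa_t^2=b\tau+\sum_t(\kappa_t-b)^2\ge b\tau+j^2,\qquad j=\kappa_1-b.$$
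Put

$$\nu=\dim(\ker F\cap\ker P),\qquad e=\dim\ker P-\nu,\qquad \gamma=\dim(\ker F\cap\ker S).$$

Fix $(B,S,F)$. The second equation of (C.5) imposes at least $d(\tau-\gamma)$ conditions on $(D,H)$. The space $\Lambda_0=\operatorname{im}(P,F)$ has dimension $\tau-\nu$, so containing it imposes $n(\tau-\nu)$ conditions on $\Lambda$.

Moreover, $\dim(\Lambda_0\cap\Lambda_\infty)=e$, so $e\le k$. In $\mathbb C^{2n}/\Lambda_0$, the subspace $\Lambda/\Lambda_0$ has codimension $n$. It must meet the $(n-e)$-dimensional image of $\Lambda_\infty$ in dimension $k-e$. This imposes $k(k-e)$ further conditions.

Stratify the triples $(B,S,F)$ by all the dimensions named here and in Step 2. Adding the conditions, subtracting the $(n+b)\tau$ entries of $(S,F)$, and accounting for the centralizer, a stratum of codimension $c$ contributes to $\mathcal I$ a set of codimension at least

$$d\tau+k(k-e)+\Delta,\qquad \Delta=c-n\nu-d\gamma+j^2.$$

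Since $k(k-e)+e^2/2\ge k^2/2$, it remains to prove $\Delta\ge e^2/2$.

*Step 2: Counting subspaces.* Let $\Omega=\ker F$, $\Pi=\ker P$, $U=\Pi\cap\ker S$ and $U_0=U\cap\ker Z$. Then $ZU\subset\Omega$, and $U_0\cap\Omega=0$ by (C.5). Define nonnegative integers by

$$\dim(\Omega\cap U)=\omega,\qquad \dim\Omega=\omega+\ell,\qquad \dim U_0=\alpha,\qquad \dim U=\omega+\alpha+\beta,$$

and let $\eta$ be the codimension of $U+(\Omega\cap\Pi)$ in $\Pi$. Then $e=\alpha+\beta+\eta$.

Choose a complement $U_1$ of $U_0$ in $U$ that contains $\Omega\cap U$. Such complements form a family of dimension $\alpha\beta$. Lemma C.4 applies to $U_1\subset Q=\Omega+U_1$, with the same $\ell$. In particular,

$$\gamma\le\dim Q\le T\ell. \tag{C.6}$$

We choose the subspaces in the following order.

| Choice | Parameters, at most |
|---|---|
| $U_0\subset\ker Z$ | $\alpha(\kappa_1-\alpha)$ |
| $U_1\subset Q$ | $\ell(\tau-\ell)$ |
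| $\Omega$, between $ZU_1$ and $Q$ | $\beta(\ell-\beta)$ |
| $\Omega\cap\ker S$ and $\Omega\cap\Pi$, each between $\Omega\cap U$ and $\Omega$ | $\ell^2/4+\ell^2/4$ |
| $\Pi\supset U+(\Omega\cap\Pi)$ | $\eta(\tau-e)$ |

Subtract $\alpha\beta$ from the total, since $U_1$ is auxiliary.

*Step 3: Counting conditions.* Fix these subspaces. The map $S$ vanishes on $U+(\Omega\cap\ker S)$, which gives $b(\gamma+\alpha+\beta)$ conditions. The map $F$ vanishes on $\Omega$, which gives $n(\omega+\ell)$. Finally, $S$ is injective on $\Pi/U$, so $P|_\Pi=0$ gives $n(\nu-\omega+\eta)$ independent conditions on $B$. The codimension $c$ is at least the sum of these three numbers minus the parameter count of Step 2. Rearranging,

$$
\begin{aligned}
\Delta\ge{}&\big[(b-d)\gamma+(n-\tau)\ell\big]+b\beta+(n-\tau)\eta\\
&+\big[\alpha^2-\alpha j+j^2\big]+\big[\tfrac12\ell^2-\beta\ell+\beta^2\big]+\alpha\beta+\eta e.
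\end{aligned}
$$

The first bracket is nonnegative by (C.6) and $n\ge T\max(b,d)$. The other two are at least $\alpha^2/2$ and $\beta^2/2$. Hence

$$\Delta\ge\tfrac12(\alpha+\beta)^2+\eta e\ge\tfrac12e^2.\qquad ∎$$

**Proof of Theorem 3.4.** The connected group of maps

$$(w,x)\mapsto(g_0w,\ g_1x+Ew),\qquad g_0,g_1\in GL_n,\quad E\in\mathbb C^{n\times n},$$

acts transitively on each $\mathbb G_k$. For $k\ge1$ we have $k(k+1)/2>k^2/2$. Thus, by Lemmas C.3 and C.5 and (A2), a generic translate of $V_\lambda$ meets a generic $\Gamma(B,D,H)$ only in $\mathbb G_0$.

Let $\sigma_W(w,x)=(w,x+Ww)$. By (C.3), a generic group element factors as $(g,g)\,\sigma_W\,(g_-,g_+)$. The last factor preserves $V_\lambda$. The first sends $\Gamma(B,D,H)$ to $\Gamma(gB,Dg^{-1},H)$, so it can be absorbed into the generic triple. Also, $\sigma_\theta$ preserves $V_\lambda$ for $\theta\in\mathbb C^{\mathcal A}$. Consequently,

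$$\sigma_{\widehat W}V_\lambda\cap\Gamma(B,D,H)\subset\mathbb G_0 \tag{C.7}$$

for generic $(\widehat W,B,D,H)$.

Since $m=Tb$, the equation $H\cdot X=Y$ determines $H$, and (C.7) holds almost surely. Consider the datum $(G,u,v,y)=(z\Phi,D\Phi,\Phi B,H-H_{\widehat W})$. The map $(w,x,a)\mapsto(a,x+\widehat Ww)$ identifies $K(\Lambda)$ with the module (C.4) for $\sigma_{\widehat W}\Lambda$. By (C.7), every solution is a graph. By (C.1), these solutions are precisely the complex matches, and almost surely they are regular. Lemma B.1 and Theorem 3.2 show that there are $N(\lambda)$ of them. Nonreal matches come in conjugate pairs, which completes part 1.

For part 2, if $n$ is odd, pad the datum with zeros and add an unused row and column to the pattern. This changes neither the solutions nor their regularity. All diagrams in the Schubert problem (B.3) are now doubles. The halved problem has $\langle s_\mu,(s_{((b/2)^{d/2})})^T\rangle$ solutions by (A1). Apply (A3) and the last assertion of Lemma B.1. ∎

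**Proof of Corollary 3.5.** Part 1 follows from (A5) and Theorem 3.4(1). For part 2, let $\lambda$ be the double of $\mu$, with $N(\lambda)>0$. Use (A4) to halve the row lengths of $\lambda$ and $(b^d)$. Transpose, use (A4) again, and transpose back. This shows that the lower bound in Theorem 3.4(2) is positive. If $N(\lambda)=0$, Theorem 3.4(1) gives minimality. ∎

### C.3 The diagonal allocation

**Proof of Theorem 3.6.** Let $D_i$ be column $i$ of $D$, and $B_i$ row $i$ of $B$. Define

$$L(\eta)=\sqrt n\sum_{i\le r}\eta_iD_iB_iX_1.$$

The law of $L$ does not depend on $n$. It is invertible almost surely, because $X_1$ has rank $m$, and $dm$ generic rank-one matrices form a basis of $\mathbb R^{d\times m}$.

Let $Y_0$ be the output at $\theta=0$, and substitute $\theta_{ii}=n^{1/(2T)}\xi_i$. The only term of degree $T$ in (2.1) is $D\theta^TBX_1$. So the matching equations become

$$\xi_i^T+p_i(\xi)=\eta_i\quad(1\le i\le r),\qquad \eta=L^{-1}(Y-Y_0),\quad \deg p_i<T. \tag{C.8}$$

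If $T$ is odd, the Poincaré–Miranda theorem on a sufficiently large cube centered at zero gives a real solution.

Let $T$ be even. We have $\|\widehat W\|=O_P(1)$. By independence, each fixed entry of $D\widehat W^a$ is $O_P(n^{-1/2})$, while each fixed entry of $\widehat W^a$ or $\widehat W^aB$ is $O_P(1)$. A coefficient of degree $j<T$ in $p_i$ is therefore $O_P(n^{-1/2+j/(2T)})$, and tends to zero in probability.

Let $Y_0'$ be $Y_0$ computed with $D_1,\dots,D_r$ set to zero, and put $\eta'=L^{-1}(Y-Y_0')$. Then $\eta'=O_P(1)$ and $\eta-\eta'=O_P(n^{-1/2})$. Negating $D_i$ preserves the joint law and negates only the coordinate $\eta_i'$.

Next, condition on everything except the teacher's decoder. The rows of $Y$ are independent Gaussians with covariance $h^\dagger h/n$, where $h$ is the teacher's final state and $\dagger$ denotes transpose. The standard Gaussian moment limit $n^{-1}\operatorname{tr}((W^a)^\dagger W^c)\to\delta_{ac}$ gives

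$$h^\dagger h/n\longrightarrow b^{-1}\sum_tX_t^\dagger X_t$$

in probability. The limit is positive definite almost surely. Hence each $|\eta_i'|$ is bounded away from zero in probability. Together with the sign symmetry, this gives $\Pr(\eta_i>0\text{ for all }i)\to2^{-r}$.

Finally, choose $\varepsilon>0$ small, so that $\varepsilon\le|\eta_i|\le1/\varepsilon$ for all $i$ with probability as close to 1 as desired, for large $n$. Fix $\rho\ge1$ with $\rho^T>2/\varepsilon$. Once the coefficients of the $p_i$ are small enough, every real solution of (C.8) lies in $[-\rho,\rho]^r$, and $|p_i|<\varepsilon$ on this cube. If some $\eta_i$ is negative, there is no real solution. If all are positive, the Poincaré–Miranda theorem on $[0,\rho]^r$ gives one. Thus $MP(\mathcal A)\to2^{-r}$. ∎
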